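# A Counting Proof of Convergence for the Block Majorize-Minimize Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Chouzenoux and Fest studied the block majorize-minimize subspace algorithm for a coercive function with Lipschitz gradient satisfying the Kurdyka-Łojasiewicz inequality. They proved that the iterates have finite length and converge to a stationary point. We give a short, self-contained proof of this theorem. We sort the cycles of the algorithm by length and count those of each dyadic size, applying the Kurdyka-Łojasiewicz inequality once per size. The total length is then bounded by a geometric series. The same count gives the convergence rates, and one of the original assumptions turns out to be unnecessary.

**Keywords** Block alternating method, majorization-minimization, subspace acceleration, non-convex optimization, Kurdyka-Łojasiewicz inequality, finite length.

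## 1 Introduction

This note is concerned with the problem

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ F(x),\tag{1}$$

where $F$ has a Lipschitz gradient, may be non-convex, and obeys the Kurdyka-Łojasiewicz (KL) inequality with some exponent $\theta$. Chouzenoux and Fest [1] address it with the Block Majorize-Minimize Subspace (B2MS) algorithm, which updates one block of variables at a time by minimizing a quadratic majorant over a subspace. Their main result [1, Theorem 2] states that the iterates have finite length and converge to a stationary point. Rates are given in [1, Theorem 3].

Three methods are commonly used to pass from the KL inequality to finite length. Let $r_k$ be the gap between $F(x_k)$ and its limit. The first method, that of Absil, Mahony and Andrews [2], uses concavity to bound each step by a decrement of the potential $r_k^{1-\theta}$. It applies to block methods once the iterations are grouped into cycles [3]; see [4,5] for such groupings under quasi-cyclic rules. The second, that of Attouch and Bolte [6], uses the same potential together with Young's inequality; see [7] for a block version. It is followed in [1], the only proof for B2MS that we know of, where it also requires a lemma on recursions with delay. With either method, the rates come from a further nonlinear recursion. The third method, familiar for evolution equations, first establishes a decay rate for the gap and then converts it into a length bound by the Cauchy-Schwarz inequality; see [8] and [9, Lemma A.1].

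In this note, we use a count instead. At the first cycle whose length is about $t$, the gradient is $\mathcal O(t)$. By the KL inequality, $F$ can then decrease by only $\mathcal O(t^{1/\theta})$ more. Each cycle of this length uses up a decrease of order $t^2$, so there are $\mathcal O(t^{1/\theta-2})$ of them. Their total length is $\mathcal O(t^{1/\theta-1})$, which is summable over $t=1,\frac12,\frac14,\dots$ This argument needs no potential, no concavity or Young inequality, and no recursion. It recovers all three theorems of [1] without invoking any external convergence result.

Section 2 recalls the algorithm and its assumptions. Section 3 proves two elementary lemmas. Section 4 carries out the count and deduces convergence and rates.

## 2 Block MM subspace algorithm

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $[\![m,n]\!]$ for $\{m,\dots,n\}$, and $|\mathcal S|$ for the number of elements of a set $\mathcal S$. Given $\mathcal S\subset[\![1,N]\!]$, the entries of $x$ and of $\nabla F(x)$ indexed by $\mathcal S$ form the vectors $x^{(\mathcal S)}$ and $\nabla F^{(\mathcal S)}(x)$. The complement of $\mathcal S$ is $\overline{\mathcal S}$.

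### 2.2 B2MS scheme

Fix $x_0\in\mathbb R^N$ and a family $\mathbb S$ of nonempty, possibly overlapping, subsets of $[\![1,N]\!]$. Iteration $k\in\mathbb N$ uses a block $\mathcal S_k\in\mathbb S$, a matrix $D_k\in\mathbb R^{|\mathcal S_k|\times M_k}$, and a symmetric positive definite matrix $A_k$, denoted by $A^{(\mathcal S_k)}(x_k)$ in [1]. Set $g_k\triangleq\nabla F^{(\mathcal S_k)}(x_k)$ and

$$(\forall h\in\mathbb R^{|\mathcal S_k|})\quad Q_k(h)\triangleq F(x_k)+\langle g_k,h\rangle+\tfrac12\langle h,A_kh\rangle.\tag{2}$$

The matrix $A_k$ is chosen so that, whenever $y$ coincides with $x_k$ outside $\mathcal S_k$,

$$F(y)\le Q_k\big(y^{(\mathcal S_k)}-x_k^{(\mathcal S_k)}\big).\tag{3}$$

The update is

$$\textit{(B2MS)}\quad\left\lfloor\begin{array}{l}u_k\in\underset{u\in\mathbb R^{M_k}}{\arg\min}\ Q_k(D_ku),\qquad h_k=D_ku_k,\\ x_{k+1}^{(\mathcal S_k)}=x_k^{(\mathcal S_k)}+h_k,\qquad x_{k+1}^{(\overline{\mathcal S_k})}=x_k^{(\overline{\mathcal S_k})}.\end{array}\right.\tag{4}$$

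A minimizer exists because $Q_k$ is strongly convex on the range of $D_k$. Note that $\|x_{k+1}-x_k\|=\|h_k\|$.

### 2.3 Assumptions

**Assumption 1.** The members of $\mathbb S$ cover $[\![1,N]\!]$. For some integer $K\ge1$, each of them is selected at least once in any $K$ consecutive iterations.

**Assumption 2.** The function $F$ is coercive and of class $\mathcal C^1$, and $\nabla F$ is $B$-Lipschitz for some $B>0$.

**Assumption 3.** For some $\gamma_0,\gamma_1>0$, the first column $d_k$ of $D_k$ satisfies

$$(\forall k\in\mathbb N)\quad\langle d_k,g_k\rangle\le-\gamma_0\|g_k\|^2,\qquad\|d_k\|\le\gamma_1\|g_k\|.\tag{5}$$

**Assumption 4.** For some $\eta,\nu>0$, the eigenvalues of every $A_k$ lie in $[\eta,\nu]$.

**Assumption 5.** To each $\xi\in\mathbb R$ and each bounded $E\subset\mathbb R^N$ correspond $\kappa,\zeta>0$ and $\theta\in\,]0,1[$ such that

$$x\in E,\quad|F(x)-\xi|\le\zeta\quad\Longrightarrow\quad\|\nabla F(x)\|\ge\kappa|F(x)-\xi|^\theta.\tag{6}$$

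These are the assumptions of [1], except that we omit its Assumption 3(i), which requires $D_k$ to have full column rank. Linearly dependent search directions and vanishing block gradients are therefore allowed.

## 3 Technical lemmas

The first lemma concerns one iteration. The second concerns a *cycle*, by which we mean any $K$ consecutive iterations. Throughout, $(x_k)_{k\in\mathbb N}$ is generated by (4).

**Lemma 1** *Under Assumptions 3-4, for every $k\in\mathbb N$,*

$$F(x_k)-F(x_{k+1})\ge\frac\eta2\|h_k\|^2,\tag{7}$$

$$\|g_k\|\le\frac{\gamma_1\nu}{\gamma_0}\|h_k\|.\tag{8}$$

*Proof.* Since $h_k$ minimizes $Q_k$ on the range of $D_k$, every $v$ in that range satisfies

$$\langle v,g_k+A_kh_k\rangle=0.\tag{9}$$

Taking $v=h_k$ and using (3) gives

$$F(x_{k+1})\le Q_k(h_k)=F(x_k)-\tfrac12\langle h_k,A_kh_k\rangle,$$

whence (7). Taking $v=d_k$ and using (5) gives

$$\gamma_0\|g_k\|^2\le-\langle d_k,g_k\rangle=\langle d_k,A_kh_k\rangle\le\gamma_1\nu\|g_k\|\,\|h_k\|,$$

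whence (8). □

By (7) and Assumption 2, the iterates are bounded and $F(x_k)$ decreases to a finite limit $F^\infty$. We denote the remaining decrease and the length of the cycle starting at $k$ by

$$r_k\triangleq F(x_k)-F^\infty,\qquad\ell_k\triangleq\sum_{i=k}^{k+K-1}\|h_i\|.\tag{10}$$

**Lemma 2** *Let $a\triangleq2K^2/\eta$ and $b\triangleq\gamma_1\nu/\gamma_0+KB$. Under Assumptions 1-4, for every $k\in\mathbb N$,*

$$\|\nabla F(x_k)\|\le b\,\ell_k,\tag{11}$$

$$\sum_{i\ge k}\ell_i^2\le a\,r_k.\tag{12}$$

*Proof.* The blocks $\mathcal S_k,\dots,\mathcal S_{k+K-1}$ cover all coordinates, and $\|x_i-x_k\|\le\ell_k$ for $i\in[\![k,k+K-1]\!]$. As $\nabla F$ is $B$-Lipschitz,

$$\|\nabla F(x_k)\|\le\sum_{i=k}^{k+K-1}\|\nabla F^{(\mathcal S_i)}(x_k)\|\le\sum_{i=k}^{k+K-1}\big(\|g_i\|+B\ell_k\big),$$

and (8) yields (11). Next, $\ell_i^2\le K\sum_{n=i}^{i+K-1}\|h_n\|^2$ by the Cauchy-Schwarz inequality, and each step belongs to at most $K$ cycles. Hence, by (7),

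$$\sum_{i\ge k}\ell_i^2\le K^2\sum_{n\ge k}\|h_n\|^2\le\frac{2K^2}{\eta}\,r_k.\qquad\square$$

Both lemmas are of a familiar kind. Inequalities (7)-(8) are contained in [1, Lemma 1] and its proof. Testing (9) with $d_k$ spares us the one-dimensional minimization performed there, and no matrix has to be inverted. Bounding the gradient by the steps of the *following* cycle, as in (11), is a device found in [10, Lemma 3.3], [3, Proposition 10] and [4].

## 4 Asymptotical behaviour

We treat in turn the gradients, the iterates and the rates. Theorems 1-3 below carry the same numbers as in [1].

### 4.1 Global convergence

**Theorem 1** *Under Assumptions 1-4, $\nabla F(x_k)\to0$, and $F(x_k)\to F(x^*)$ for some stationary point $x^*$ of $F$.*

*Proof.* By (12), $\ell_k\to0$, so $\nabla F(x_k)\to0$ by (11). The bounded sequence $(x_k)_{k\in\mathbb N}$ has a cluster point $x^*$. By continuity, $\nabla F(x^*)=0$ and $F(x^*)=F^\infty$. □

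### 4.2 Sequence convergence

From now on, $(\kappa,\zeta,\theta)$ are the constants given by Assumption 5 for $E=\{x_k:k\in\mathbb N\}$ and $\xi=F^\infty$. Choose $k_0$ such that $r_k\le\zeta$ and $\ell_k\le1$ for all $k\ge k_0$. For these $k$, (6) and (11) give $\kappa r_k^\theta\le b\ell_k$. Substituting into (12), we obtain

$$(\forall k\ge k_0)\quad\sum_{i\ge k}\ell_i^2\le c\,\ell_k^{1+\alpha},\tag{13}$$

where $\alpha\triangleq1/\theta-1>0$ and $c\triangleq a(b/\kappa)^{1/\theta}$. We sort the cycles of nonzero length into the classes

$$(\forall j\in\mathbb N)\quad I_j\triangleq\{k\ge k_0:\ 2^{-j-1}<\ell_k\le2^{-j}\}.$$

**Proposition 1** *Under Assumptions 1-5,*

$$(\forall j\in\mathbb N)\quad|I_j|\le4c\,2^{(1-\alpha)j}.\tag{14}$$

*Proof.* If $I_j$ is nonempty, apply (13) at its smallest element $m$:

$$4^{-j-1}|I_j|\le\sum_{i\ge m}\ell_i^2\le c\,2^{-(1+\alpha)j}.\qquad\square$$

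The main theorem follows by adding up the classes.

**Theorem 2** *Under Assumptions 1-5,*

$$\sum_{k=0}^{+\infty}\|x_{k+1}-x_k\|<+\infty,$$

*and $(x_k)_{k\in\mathbb N}$ converges to a stationary point $x^*$ of $F$.*

*Proof.* Since $\|x_{k+1}-x_k\|\le\ell_k$, Proposition 1 gives

$$\sum_{k\ge k_0}\|x_{k+1}-x_k\|\le\sum_{j\ge0}2^{-j}|I_j|\le4c\sum_{j\ge0}2^{-\alpha j}<+\infty.$$

The iterates thus form a Cauchy sequence. Its limit is stationary because $\nabla F(x_k)\to0$. □

That an inequality such as (13) forces summability is the discrete counterpart of a lemma of Feireisl and Simondon [11, Lemma 7.1]. Sorting terms by dyadic size is a standard tool of analysis. What we contribute is the use of this sorting, through Proposition 1, in place of the usual KL arguments.

*Remark* (not needed for Theorems 1-3). The sorting also proves finite length under the general form of the KL inequality. Let $\varphi$ be continuous, concave and increasing on $[0,\zeta]$, of class $\mathcal C^1$ on $]0,\zeta]$, with $\varphi(0)=0$. In place of (6), suppose that $\varphi'(r_k)\|\nabla F(x_k)\|\ge1$ whenever $k\ge k_0$ and $r_k>0$. For each nonempty $I_j$, put $\rho_j\triangleq r_{\min I_j}$. By (12), $\rho_j>0$ and $\sum_{k\in I_j}\ell_k\le2^{j+1}a\rho_j$. By (11) and concavity, $2^j\le b\varphi'(t)$ for $0<t\le\rho_j$. Summing over the nonempty classes gives

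$$\sum_{k\ge k_0}\ell_k\le2a\int_0^{\zeta}\sum_{j:\,\rho_j\ge t}2^j\,dt\le4ab\int_0^\zeta\varphi'(t)\,dt=4ab\,\varphi(\zeta).$$

### 4.3 Convergence rate

Proposition 1 also limits how long one can wait for a short cycle, and this gives the rates.

**Theorem 3** *Under Assumptions 1-5, let $x^*$ be the limit of the iterates. As $k\to+\infty$:*

*(i) if $\theta\in\,]1/2,1[$, then $\|x_k-x^*\|=\mathcal O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$;*

*(ii) if $\theta\in\,]0,1/2]$, then $\|x_k-x^*\|=\mathcal O(\varepsilon^k)$ for some $\varepsilon\in\,]0,1[$.*

*Proof.* Let $k\ge k_0$, and let $m\in[\![k_0,k]\!]$ be an index for which $\ell_m$ is smallest. If $\ell_m=0$, then (13) shows that $x_k=x^*$. Otherwise $m\in I_J$ for some $J$, and $[\![k_0,k]\!]\subset I_0\cup\dots\cup I_J$. By (14),

$$k-k_0+1\le4c\sum_{j=0}^{J}2^{(1-\alpha)j}.\tag{15}$$

Among the terms $\ell_i$ with $i\ge m$, those exceeding $2^{-J}$ satisfy $\ell_i\le2^J\ell_i^2$. The other nonzero terms have their index in some $I_j$ with $j\ge J$. Hence, by (13) and (14),

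$$\|x_k-x^*\|\le\sum_{i\ge m}\ell_i\le2^Jc\,\ell_m^{1+\alpha}+\sum_{j\ge J}2^{-j}|I_j|\le\Big(c+\frac{4c}{1-2^{-\alpha}}\Big)2^{-\alpha J}.\tag{16}$$

It remains to eliminate $J$.

- If $\theta>1/2$, then $\alpha<1$, and (15) gives $k-k_0+1\le\frac{4c}{1-2^{\alpha-1}}\,2^{(1-\alpha)J}$. The right side of (16) is therefore $\mathcal O(k^{-\alpha/(1-\alpha)})$, where $\frac{\alpha}{1-\alpha}=\frac{1-\theta}{2\theta-1}$.
- If $\theta\le1/2$, then $\alpha\ge1$, and (15) gives $k-k_0+1\le4c(J+1)$. The right side of (16) is therefore $\mathcal O(\varepsilon^k)$ with $\varepsilon=2^{-\alpha/(4c)}$. □

In [1], these rates are obtained by deriving a nonlinear recursion for the tail lengths and appealing to [6, Theorem 2]. Here the two regimes simply reflect whether the terms of the geometric sum (15) grow or stay bounded.

## 5 Conclusion

The convergence theory of B2MS reduces to the optimality condition (9), two estimates over a cycle, and the count (14). These give the finite length theorem and the rates of [1] at full strength, with no rank condition on the subspace matrices. The count uses the algorithm only through (11) and (12), so it applies to any descent method satisfying these two inequalities.
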